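\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\jj}{\mathrm{j}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Multiple summation terms can asymptotically halve the degree in stability analysis of finely sampled, nearly critical delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gyurkovics, Kiss, Nagy and Tak\'acs derived a hierarchy of LMI stability conditions from a Lyapunov-Krasovskii functional with $\nu$ polynomial moments and $m$ multiple summation terms. In their experiments, raising $m$ brought no gain. We determine how much this functional can deliver for finely sampled systems that approach a transversal crossing of a single pair of roots. Let $\tau\to\infty$ be the delay, let $\delta\to0$ be the decay rate per delay interval, and suppose that $\delta\ge e^{-\tau}$. Put $\kappa=\ln(1/\delta)/\ln\ln(1/\delta)$. The least $\nu$ at which the hierarchy proves stability is asymptotic to $\kappa/2$, whether $m=1$ or $m$ is free. If the same functional is estimated by inequalities of higher degree, the least $\nu$ is asymptotic to $\kappa/4$. No other estimation and no relaxation of the sign constraints can reduce this constant. The new LMI has asymptotically a quarter of the decision variables and twice the order.
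\end{abstract}

\section{Introduction}

Delays arise whenever measuring, transmitting or processing a signal takes time. Stability tests for systems with delay are usually judged by how closely they approach the true stability boundary with a given number of decision variables (see e.g. \cite{frid}).

We consider this question for the system
\begin{equation}\label{sys}
x(t+1)=Ax(t)+A_dx(t-\tau),\qquad t=0,1,\ldots,
\end{equation}
where $x(t)\in\mathbf{R}^n$, the delay $\tau$ is a positive integer, and $x(-\tau),\ldots,x(0)$ are arbitrary. Gyurkovics, Kiss, Nagy and Tak\'acs \cite{GKNT} studied (\ref{sys}) by a Lyapunov-Krasovskii functional (LKF) with two parameters. One is the number $\nu$ of discrete Chebyshev moments in the extended state, which we call the \emph{degree}. The other is the number $m$ of multiple summation terms. They arranged the resulting linear matrix inequalities (LMIs) into a table, and proved that raising either parameter preserves feasibility. In their experiments, however, raising $m$ at fixed $\nu$ never improved the delay bound. It remained open whether this is due to the functional or to its estimation.

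Hierarchies of this kind go back to Seuret and Gouaisbaut \cite{SG}, and the continuous-time counterpart of the table is given in \cite{GT}. Bajodek, Seuret and Gouaisbaut \cite{BSG} proved that a Bessel-Legendre hierarchy eventually certifies every stable continuous-time system with one delay, and they gave an upper estimate of the degree. Functionals with polynomial weights are central to the sum-of-squares method \cite{PPL}, which is also asymptotically nonconservative \cite{PB}. In the opposite direction, Zhang, He, Jiang and Wu \cite{ZHJW} showed that replacing Jensen's inequality by the Wirtinger-based one gains nothing for a simple LKF. These results do not tell what multiple summation terms are worth at a given degree.

\emph{Our aim is to answer this question, by a construction and a matching lower bound, for finely sampled systems near a transversal crossing of a single pair of roots.} Let $1-\delta/\tau$ be the spectral radius of (\ref{sys}). For $\nu$ large, but at most a small multiple of $\tau$, the smallest margin $\delta$ that can be certified is, up to factors $C^{\nu}$,
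\begin{itemize}
\item $\nu^{-2\nu}$ for the first row of the table of \cite{GKNT}, and also for all rows together;
\item $\nu^{-4\nu}$ for the same functional and the same inequalities, if $m=2\nu-2$ and the inequalities are applied with degree $4\nu$;
\item $\nu^{-4\nu}$ as well, if any $m$, any estimation and indefinite matrices are allowed.
\end{itemize}
Thus the multiple summation terms can square the error, and they can do no more. The precise statements are Theorems \ref{T:up} and \ref{T:low} and Corollary \ref{C:main}.

We write $\jj$ for the imaginary unit, $|\cdot|$ for the Euclidean and the spectral norm, and $\PP_k$ for the complex polynomials of degree at most $k$. Conditions on vector and matrix functions are understood entrywise. The bilinear form of a quadratic form $V(f)$ is $V(f,h)$. The letter $C$ denotes positive constants that may change from line to line and never depend on $\tau$, $\nu$, $m$ or $\delta$.

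\section{Multiple summation weights}

\subsection{The weight polynomials}

Set
\[
\av{h}=\frac1\tau\sum_{i=0}^{\tau-1}h(i),\qquad Dh(i)=\tau\big(h(i+1)-h(i)\big),\qquad \nabla h(i)=Dh(i-1).
\]
Summation by parts reads
\begin{equation}\label{sbp}
\av{q\,Dh}=q(\tau-1)h(\tau)-q(-1)h(0)-\av{(\nabla q)h}.
\end{equation}
A $(k+1)$-fold sum $\sum_{i_1=0}^{\tau-1}\sum_{i_2=0}^{i_1}\cdots\sum_{i_{k+1}=0}^{i_k}h(i_{k+1})$ equals $\tau^{k+1}\av{b_kh}$, where
\[
b_k(i)=\tau^{-k}\binom{\tau-1-i+k}{k}=\frac1{k!}\prod_{l=0}^{k-1}\Big(1+\frac{l-i}{\tau}\Big).
\]
We have $Db_k=-b_{k-1}$ and $b_k(\tau)=0$ for $k\ge1$, and
\begin{equation}\label{gen}
\sum_{k\ge0}\xi^kb_k(i)=(1-\xi/\tau)^{i-\tau},\qquad |\xi|<\tau .
\end{equation}
For $0\le i\le\tau$ one has $0\le b_k(i)\le\prod_{l=1}^k(1/l+1/\tau)$. Hence, in this range,
\begin{equation}\label{tail}
b_k(i)\le\frac{2^k}{k!}\quad(k\le\tau),\qquad
\sum_{k\ge N}|\xi|^kb_k(i)\le\frac{2(2|\xi|)^N}{N!}\quad(4|\xi|\le N\le\tau).
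\end{equation}
With real symmetric matrices $R_1,\ldots,R_m$ we associate the weights
\begin{equation}\label{RW}
R(i)=\sum_{k=1}^mb_{k-1}(i)R_k,\qquad
W(i)=\frac1\tau\sum_{l=0}^iR(l)=\av{R}-\sum_{k=1}^mb_k(i+1)R_k .
\end{equation}
Note that $W(-1)=0$ and $\nabla W=R$.

\subsection{Weights matched to an oscillation}

An oscillation $\zeta^i$ with a fixed number of periods in the delay interval is approximated by polynomials of degree $\nu$ with an error of roughly $\nu^{-\nu}$. We show that a suitable weight squares this error, even if all $R_k$ have to be positive semidefinite.

\begin{thm}\label{T:weight}
Let $\Omega>0$ and $Y_0>0$ be given, and put $C_0=e^{2\Omega}+1$. There is a constant $C$ with the following property. Suppose that $C\le\nu\le\tau/2$, $|\zeta|=1$, and $\sigma=\tau(1-\bar\zeta)$ satisfies $|\sigma-\jj\Omega|\le1/C$. Let $Y=Y^T$ be a complex matrix with $|Y|\le Y_0$, and let $m=2\nu-2$. Then there are real positive semidefinite matrices $R_1=I,R_2,\ldots,R_m$ and a matrix polynomial $p\in\PP_{\nu-1}$ such that, for $0\le i<\tau$,
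\[
R(i)\le C_0I,\qquad
\big|\nabla\big[\zeta^i(W(i)-Y)\big]-p(i)\big|\le(C/\nu)^{2\nu}.
\]
\end{thm}

\textbf{Proof.} Put $d=\nu-3$, so that $m=2d+4$. Since $\re\sigma\ge0$, the polynomial $\varphi(\xi)=(1+\sigma\xi)(1+\bar\sigma\xi)$ has nonnegative coefficients. For $G_0=I$ and positive semidefinite $G_1,G_2,G_3$, define $R_1,\ldots,R_m$ and a complex matrix $R_0$ by
\begin{equation}\label{defR}
\mathcal G(\xi)=\varphi(\xi)^d\sum_{r=0}^3\xi^rG_r=\sum_{k=1}^m\binom{m-1}{k-1}\xi^{k-1}R_k,\qquad
R_0=m\int_{-1/\sigma}^0\mathcal G(\xi)\,\mathrm d\xi .
\end{equation}
Then $R_1=I$ and $R_k\ge0$ for $k\ge1$.

\emph{Part I.} We choose the $G_r$ so that $R_0+\av R=Y$. Here $o(1)$ refers to $\nu\to\infty$ and $\sigma\to\jj\Omega$, uniformly in the other data.

Write $R(i)=\sum_rw_r(i)G_r$ with scalar weights $w_r\ge0$. The coefficient of $\xi^l$ in $\varphi^d$ is at most $\binom{2d}{l}|\sigma|^l$. Moreover, $\binom{2d+3}{k}\ge\binom{2d}{k-r}(2d/k)^r$ for $k\ge\max\{r,1\}$. Thus (\ref{tail}) gives
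\begin{equation}\label{wr}
w_0(i)\le e^{2|\sigma|},\qquad w_r(i)\le Cd^{-r}.
\end{equation}
Substituting $\xi=-t/\sigma$ and using $\bar\sigma=-\zeta\sigma$, we get $R_0+\av R=\sum_ry_rG_r$, where
\[
y_r=\frac{(-1)^rm}{\sigma^{r+1}}\int_0^1t^r\big[(1-t)(1+\zeta t)\big]^d\,\mathrm dt+\av{w_r}.
\]
For $t=u/\sqrt d$ the $d$-th power is bounded in modulus by $e^{-u^2}$. It tends to $e^{-u^2}$, because $|\zeta-1|\le C/d$. Dominated convergence and (\ref{wr}) yield
\[
y_r=\big(\jj^{\,r-1}+o(1)\big)\gamma_rd^{(1-r)/2},\qquad
\gamma_r=\Gamma\Big(\frac{r+1}2\Big)\Omega^{-r-1}.
\]
Put $G_r=(\gamma_0/\gamma_r)d^{r/2}X_r$ with $X_0=X_3=I$. The required equation becomes
\[
\sum_{r=0}^3\big(\jj^{\,r}+o(1)\big)X_r=\frac{\jj Y}{\gamma_0\sqrt d}.
\]
Its real and imaginary parts form a linear system for $X_1,X_2$ with scalar coefficients and real symmetric right hand sides. The limiting system is $X_1=X_2=I$. Hence there is a symmetric solution with $X_1,X_2=I+o(1)>0$. By (\ref{wr}), $R(i)\le(e^{2\Omega}+o(1))I\le C_0I$. By (\ref{defR}), $|R_k|\le C^\nu$ for $0\le k\le m$.

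\emph{Part II.} The polynomial $\sum_{k=0}^m\binom mk\xi^kR_k=m\int_{-1/\sigma}^\xi\mathcal G$ vanishes at $-1/\sigma$ to order at least $d+1=m-\nu$. It can therefore be written as $\sum_{l=0}^\nu\binom ml(\sigma\xi)^l(1+\sigma\xi)^{m-l}B_l$. Comparing coefficients, we obtain
\begin{equation}\label{RB}
R_k=\sigma^k\sum_{l=0}^\nu\binom klB_l,\qquad 0\le k\le m.
\end{equation}
Binomial inversion gives $|B_l|\le C^\nu$. Within this proof, define $R_k$ by (\ref{RB}) also for $k>m$. Then $|R_k|\le C^\nu(2|\sigma|)^k$. Differentiation of (\ref{gen}) shows that
\[
\sum_{k\ge0}\binom kl\sigma^kb_k(i)=(\sigma\zeta)^l\,b_l(i)\,\zeta^{\tau-i},
\]
so $\zeta^i\sum_{k\ge0}b_k(i+1)R_k$ belongs to $\PP_\nu$. On the other hand, Part I and (\ref{RW}) give $W(i)-Y=-\sum_{k=0}^mb_k(i+1)R_k$. Consequently, $\nabla[\zeta^i(W(i)-Y)]$ differs from an element of $\PP_{\nu-1}$ by
\[
\zeta^i\sum_{k>m}\big(\sigma b_k(i)-b_{k-1}(i)\big)R_k .
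\]
By (\ref{tail}), the norm of this is at most $C^\nu/m!\le(C/\nu)^{2\nu}$. $\Box$

\medskip
\textbf{Remark 1.} The doubling comes from the fact that a real polynomial with a $d$-fold nonreal zero needs degree $2d$. The same doubling of order, and an integral of the type (\ref{defR}), occur in the classical Pad\'e approximation of the exponential function \cite{BGM}. The cubic factor allows us to prescribe $Y$ while keeping $R_k\ge0$.

\subsection{Two estimates for polynomials}

For $q(i)=\sum_lq_l(i/\tau)^l/l!$ put $|q|_*=\max_l|q_l|$. If $\deg q<\tau$, then
\begin{equation}\label{star}
|q(i)|\le e|q|_*\quad(|i|\le\tau),\qquad |\nabla^lq(-1)|\le e|q|_* ,
\end{equation}
since $\nabla^lq$ is an average of the $l$-th derivative with respect to $i/\tau$. Leibniz's rule gives $|pq|_*\le2^{\deg pq}|p|_*|q|_*$, and $|b_k|_*\le e^2$ for $k\le\tau$.

\begin{lem}\label{L:sep}
For each $\Omega>0$ there is a constant $C$ such that, if $\lambda$ is real, $\Omega/2\le|\lambda|\le3\Omega$, $p_1\in\PP_{d_1}$, $p_2\in\PP_{d_2}$ and $N=d_1+d_2+2\le\tau/C$, then
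\[
|p_1|_*+|p_2|_*\le\frac{(CN)^N}{\tau}\sum_{0\le i<\tau/2}\big|p_1(i)+e^{\jj\lambda i/\tau}p_2(i)\big| .
\]
\end{lem}

\textbf{Proof.} Let the left hand side be $1$. Regard $h=p_1+e^{\jj\lambda\theta}p_2$ as a function of $\theta=i/\tau$, let $\partial=\mathrm d/\mathrm d\theta$, and put $h_l=\partial^lh(0)$. Then $|h_l|\le(1+|\lambda|)^l$. The polynomial
\[
\widetilde p=(\partial+\jj\lambda)^{d_1+1}p_2=e^{-\jj\lambda\theta}\partial^{d_1+1}h
\]
satisfies $|\widetilde p|_*\le C^N\max_{l<N}|h_l|$. The same bound follows for
\[
p_2=\sum_{l=0}^{d_2}\binom{d_1+l}{l}(\jj\lambda)^{-d_1-1-l}(-\partial)^l\widetilde p
\]
and then for $p_1=h-e^{\jj\lambda\theta}p_2$. Thus $\max_{l<N}|h_l|\ge C^{-N}$.

Let $N'\ge N$ and $J=\lfloor\tau/(2N'+2)\rfloor\ge1$. The $J$ grids $\{i_0+lJ:0\le l\le N'\}$, $0\le i_0<J$, are disjoint subsets of $[0,\tau/2)$. Their spacing in $\theta$ is at least $1/(4N'+4)$, so their Lagrange basis polynomials have coefficients bounded by $C^{N'}$. The Taylor polynomial of $h$ of degree $N'$ has a coefficient of modulus at least $C^{-N}/N!$. Hence there is a $C_1$, depending only on $\Omega$, such that this polynomial has modulus at least $C_1^{-N'}/N!$ at some point of each grid, while the Taylor remainder on $[0,1]$ is at most $C_1^{N'}/N'!$.

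Take $N'=C_2N$ with a fixed integer $C_2$ so large that $(N'-N)!\ge2C_1^{2N'}$ for all $N$. Then $|h|\ge C_1^{-N'}/(2N!)$ somewhere on each grid. Summation over the grids completes the proof. $\Box$

\begin{lem}\label{L:prim}
Let $2\le\nu\le\tau$ and $\av{ph}=0$ for all $p\in\PP_{\nu-1}$. Then $H(i)=\frac1\tau\sum_{l=0}^{i-1}h(l)$ satisfies $|H(i)|\le C\nu^{-1/4}\av{|h|^2}^{1/2}$ for $0\le i\le\tau$.
\end{lem}

\textbf{Proof.} Let $p(l)$ be the probability that a binomial random variable with parameters $\nu-1$ and $l/\tau$ is less than $(\nu-1)i/\tau$. This Bernstein polynomial belongs to $\PP_{\nu-1}$. By Chebyshev's inequality,
\[
|p(l)-\mathbf 1_{l<i}|\le\min\big\{1,\ \tau^2\nu^{-1}(l-i)^{-2}\big\},
\]
so the mean square of this difference is at most $C\nu^{-1/2}$. Apply the Cauchy-Schwarz inequality to $H(i)=\av{(\mathbf 1_{l<i}-p)h}$. $\Box$

\section{Stability analysis of nearly critical systems}

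\subsection{The functional and the LMIs}

The state of (\ref{sys}) is the function $f(i)=x(t-\tau+i)$, $0\le i\le\tau$. Put $f(\tau+1)=Af(\tau)+A_df(0)$, and let $Tf(i)=f(i+1)$ be the transition operator. Then $D=\tau(T-I)$ acts on states, and
\[
Df(\tau)=Ff(\tau)+F_df(0),\qquad F=\tau(A-I),\quad F_d=\tau A_d .
\]
Let $\phi_l$ be the moment of $f$ with respect to the discrete Chebyshev polynomial of degree $l$ on $\{0,\ldots,\tau-1\}$, and set
\[
\widetilde x_\nu(f)=\mathrm{col}\big(f(\tau),\phi_0,\ldots,\phi_{\nu-1}\big),\qquad
\widetilde\Phi_\mu(f)=\mathrm{col}\big(f(\tau),f(0),\phi_0,\ldots,\phi_{\mu-1}\big).
\]
Up to positive scalar factors in $Q$ and $R_k$, the LKF of \cite{GKNT} is
\begin{equation}\label{V}
V(f)=\widetilde x_\nu(f)^TP\,\widetilde x_\nu(f)+\av{f^TQf}+V_R(f),\qquad V_R(f)=\av{(Df)^TW\,Df},
\end{equation}
with $W$ as in (\ref{RW}). Write $\Delta V(f)=V(Tf)-V(f)$. The second term contributes $f(\tau)^TQf(\tau)-f(0)^TQf(0)$ to $\tau\Delta V$, and
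\begin{equation}\label{dVR}
\tau\Delta V_R(f)=Df(\tau)^T\av R\,Df(\tau)-\av{(Df)^TR\,Df}.
\end{equation}
A proof of stability by (\ref{V}) has to establish that
\begin{equation}\label{decr}
\Delta V(f)\le-c_0|f(\tau)|^2\quad\mbox{for all states $f$, with some } c_0>0 .
\end{equation}

Let $\nu\le\mu<\tau$ and $m\le\mu+1$. Denote by $\Pi_k$ the orthogonal projection onto $\PP_{\mu-k+1}$ for the norm $\|h\|_{(k)}^2=\av{b_{k-1}|h|^2}$. Theorem 2 of \cite{GKNT} replaces $Df$ by $\Pi_kDf$ in the $k$-th summand of the last term of (\ref{dVR}). This adds to $\tau\Delta V$ the loss
\begin{equation}\label{loss}
E_\mu(f)=\sum_{k=1}^m\av{b_{k-1}(Df-\Pi_kDf)^TR_k(Df-\Pi_kDf)}.
\end{equation}
By (\ref{sbp}), prescribing $\widetilde\Phi_\mu(f)$ is the same as prescribing $f(\tau)$ and $\av{qDf}$ for $q\in\PP_\mu$. Hence $\tau\Delta V+E_\mu$ is a quadratic form in $\widetilde\Phi_\mu$. Moreover, each value of $\widetilde\Phi_\mu$ is taken at exactly one state with $Df=\Pi_1Df$ on $\{0,\ldots,\tau-1\}$. We call such states \emph{polynomial}.

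\begin{defi}
LMI $\LL(m,\nu,\mu)$ is feasible if there are positive definite matrices $P,Q,R_1,\ldots,R_m$ for which $\tau\Delta V+E_\mu$ is negative definite in $\widetilde\Phi_\mu$.
\end{defi}

Feasibility implies (\ref{decr}) and asymptotic stability. The table of \cite{GKNT} consists of the LMIs $\LL(m,\nu,\nu)$. The other choices of degrees allowed in Theorem 3 of \cite{GKNT} have a larger loss. The main matrix inequality has order $n(\mu+2)$, while the number of decision variables,
\begin{equation}\label{nodv}
\tfrac12n(\nu+1)\big(n(\nu+1)+1\big)+\tfrac12(m+1)n(n+1),
\end{equation}
does not depend on $\mu$.

\medskip
\textbf{Remark 2.} For $m=1$ the loss vanishes on polynomial states. Therefore $\LL(1,\nu,\mu)$ is equivalent to $\LL(1,\nu,\nu)$ for every $\mu\ge\nu$. This is the phenomenon found in \cite{ZHJW}.

\subsection{Nearly critical sequences}

\begin{defi}\label{D:crit}
A sequence of asymptotically stable systems (\ref{sys}) of fixed dimension $n$ is \emph{nearly critical} if $\tau\to\infty$, $F\to F^\circ$, $F_d\to F_d^\circ$, and $\chi(s,\beta)=\det(sI-F^\circ-\beta F_d^\circ)$ has the following properties for some $\Omega>0$:
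\begin{itemize}
\item[(A1)] the zeros of $\chi(s,e^{-s})$ in $\re s\ge0$ are exactly $\pm\jj\Omega$;
\item[(A2)] the partial derivatives at $(\jj\Omega,e^{-\jj\Omega})$ satisfy $\im\big(\chi_s\overline{\beta\chi_\beta}\big)\ne0$.
\end{itemize}
The \emph{margin} of a member is $\delta=\tau(1-\varrho)>0$, where $\varrho$ is the spectral radius of $T$.
\end{defi}

Condition (A2) implies $\chi_s-\beta\chi_\beta\ne0$, so the zeros $\pm\jj\Omega$ are simple. It says that they cross the imaginary axis with nonzero speed when the delay is varied. Such sequences arise from Euler discretization near the end of a stable delay interval. The simplest instance is $x(t+1)=x(t)-bx(t-\tau)$ with stable gains $b$ such that $\tau b\to\pi/2$.

From now on a nearly critical sequence is fixed, and constants may depend on it. We discard finitely many members whenever necessary. The hypothesis $C\le\nu\le\tau/C$ of the theorems below excludes these members if $C$ is large. For states we use the notations
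\begin{gather*}
\|f\|^2=|f(\tau)|^2+\av{|f|^2},\qquad \|f\|_1^2=\|f\|^2+\av{|Df|^2},\\
[f,h]=f(0)^Th(0)+f(\tau)^Th(\tau)+\av{f^Th}.
\end{gather*}
Directly from the definitions, $\max_i|f(i)|\le2\|f\|_1$, $\|Df\|\le C\|f\|_1$ and $\|Tf\|\le C\|f\|$.

\begin{lem}\label{L:spec}
The operator $T$ has an eigenvalue $z_0=1+s_0/\tau$ with $s_0\to\jj\Omega$ and $|z_0|=1-\delta/\tau$. In particular, $\delta\to0$. There are right and left eigenvectors
\[
v(i)=z_0^{i-\tau}a,\qquad \alpha(f)=u^*\big(f(\tau)+F_d\av{z_0^{-i-1}f(i)}\big)
\]
with $|a|=1$, $|u|\le C$ and $\alpha(v)=1$. On real states $g,g'$ in the kernel of $\alpha$, the form $U(g)=\frac1\tau\sum_{t\ge0}[T^tg,T^tg]$ satisfies
\begin{equation}\label{U}
C^{-1}\|g\|^2\le U(g)\le C\|g\|^2,\qquad U(g,Dg')+U(Dg,Tg')=-[g,g'].
\end{equation}
\end{lem}

\textbf{Proof.} Put $z=1+s/\tau$ and $M(s)=sI-F-z^{-\tau}F_d$. The nonzero eigenvalues of $T$ correspond to the zeros of $\det M$, and $\det M(s)\to\chi(s,e^{-s})$ locally uniformly. Fix a small disc around $\jj\Omega$. By Hurwitz's theorem it contains exactly one zero $s_0$, which is simple and tends to $\jj\Omega$. For eigenvalues with $|z|\ge|z_0|$, the number $z^{-\tau}$ is bounded, hence so is $s$. By (A1), such $s$ can accumulate only at $\pm\jj\Omega$. Thus $\varrho=|z_0|$.

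By (A1) and compactness for bounded $s$, and directly for large $s$, we have $|M(s)^{-1}|\le C/(1+|s|)$ on the boundaries of the disc and of its conjugate, and on the part of the circle $|z|=1$ outside them. The residue of $M^{-1}$ at $s_0$ is therefore bounded. It has the form $au^*$, where $|a|=1$, $M(s_0)a=0$, $u^*M(s_0)=0$ and $u^*M'(s_0)a=1$. Substitution gives $Tv=z_0v$, $\alpha(Tf)=z_0\alpha(f)$ and $\alpha(v)=1$.

The solution starting from $g$ has the transform
\[
\sum_{t\ge0}x(t)z^{-t}=\tau zM(s)^{-1}\big(g(\tau)+F_d\av{z^{-i-1}g(i)}\big).
\]
If $g$ is real and $\alpha(g)=0$, the right hand side has no pole in the two discs. Using the maximum principle in the discs, we can bound it by $C\tau\|g\|/(1+\tau|\omega|)$ at every point $z=e^{\jj\omega}$, $|\omega|\le\pi$. Parseval's identity yields $\sum_{t\ge0}|x(t)|^2\le C\tau\|g\|^2$, and hence $U(g)\le C\|g\|^2$.

Conversely, $U(g)\ge\frac1\tau\sum_{t\ge-\tau}|x(t)|^2\ge\av{|g|^2}$. By (\ref{sys}), $|x(0)|\le|x(t)|+\frac C\tau\sum_{l=-\tau}^{\tau}|x(l)|$ for $0\le t<\tau$. Averaging over $t$ gives $|g(\tau)|^2\le CU(g)$. Finally, the identity in (\ref{U}) is a rearrangement of $\tau\big(U(Tg,Tg')-U(g,g')\big)=-[g,g']$. $\Box$

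\medskip
Every real state splits as $f=f_c+f_s$, where $f_c=2\re(\alpha(f)v)$ and $\alpha(f_s)=0$. The splitting commutes with $T$ and $D$, and $\max_i|f_c(i)|\le C|\alpha(f)|\le C\|f\|$.

\subsection{Feasibility}

\begin{thm}\label{T:up}
For every nearly critical sequence there is a constant $C$ such that the following holds for each member and each $\nu$ with $C\le\nu\le\tau/C$.
\begin{itemize}
\item[(a)] If $\delta\ge(C/\nu)^{2\nu}$, then $\LL(1,\nu,\nu)$ is feasible.
\item[(b)] If $\delta\ge(C/\nu)^{4\nu}$, then $\LL(2\nu-2,\nu,4\nu)$ is feasible.
\end{itemize}
\end{thm}

As in \cite{BSG}, we obtain $P$ by approximating a functional of complete type \cite{KZ}. Here the approximation is an orthogonal projection with respect to the functional itself, so the error on the critical mode enters only through its square.

\medskip
\textbf{Proof.} \emph{Part I: an exact functional.} Suppose that $R_1=I$, $R_k\ge0$ and $R(i)\le C_0I$, with $C_0$ from Theorem \ref{T:weight}. For a real state $f$ write $g=f_s$ and $\alpha=\alpha(f)$, and put
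\[
\widetilde V(f)=K\big(|\alpha|^2+U(g)\big)+V_R(g)-V_R(f).
\]
Since $W(-1)=0$ and $Wv$, $\nabla(Wv)$ are bounded, (\ref{sbp}) gives $|V_R(f_c,h)|\le C|\alpha|\,\|h\|$ for every state $h$. Hence $V_R(f)-V_R(g)=2V_R(f_c,f)-V_R(f_c)$ is at most $C\|f\|^2$ in modulus. By (\ref{dVR}), (\ref{U}) and $\tau(1-|z_0|^2)\ge\delta$, we can fix $K\ge1$, depending only on the sequence, so that
\begin{gather}
\|f\|^2\le\widetilde V(f)\le C\|f\|^2,\label{coer}\\
\tau\Delta(\widetilde V+V_R)(f)\le-\delta|\alpha|^2-\|g\|^2-\av{(Dg)^TR\,Dg}.\label{exact}
\end{gather}

\emph{Part II: reduction to $\nu$ moments.} Let $\mathcal N$ be the real kernel of $\widetilde x_\nu$, and let $E'$ be the sum of the terms with $k\ge2$ in (\ref{loss}). Put
\[
\ell(h)=K\alpha(h)-2\av{(Dv)^*W\,Dh},
\]
and suppose that
\begin{equation}\label{eps}
|\ell(h)|\le\varepsilon\|h\|\quad(h\in\mathcal N),\qquad E'(f_c)\le\varepsilon^2|\alpha(f)|^2\quad(f\mbox{ real}).
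\end{equation}
We claim that $\LL(m,\nu,\mu)$ is feasible if $\nu\ge C$ and $\delta\ge C\varepsilon^2$.

Let $h\in\mathcal N$. Then $\widetilde V(f_c,h)=\re(\bar\alpha\,\ell(h))$, so $|\widetilde V(f_c,h)|\le\varepsilon|\alpha|\,\|h\|$. The function $H$ of Lemma \ref{L:prim} vanishes at $0$ and $\tau$. Thus $DH=h$ holds as an identity of states, and $\alpha(h)=s_0\alpha(H)$. By (\ref{U}),
\[
\widetilde V(g,h)=KU(g,DH_s)-V_R(g,h_c)=-K[g,H_s]-KU(Dg,TH_s)-V_R(g,h_c).
\]
Each term on the right is bounded by $C\|g\|_1\max_i|H(i)|$. Lemma \ref{L:prim} gives $|\widetilde V(g,h)|\le C\nu^{-1/4}\|g\|_1\|h\|$.

Let $\mathcal H$ be the $\widetilde V$-orthogonal projection onto $\mathcal N$. From $\|\mathcal Hf\|^2\le\widetilde V(f,\mathcal Hf)$ we get
\begin{equation}\label{Hf}
\|\mathcal Hf\|\le\varepsilon|\alpha|+C\nu^{-1/4}\|g\|_1,\qquad
\|\mathcal HDf\|\le C\big(\varepsilon|\alpha|+\|g\|_1\big).
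\end{equation}
The second estimate uses $\alpha(Df)=s_0\alpha$ and $\|\mathcal HDg\|\le C\|Dg\|$. By (\ref{coer}), the formula
\[
\widetilde x_\nu(f)^TP\,\widetilde x_\nu(f)=\min_{h\in\mathcal N}\widetilde V(f+h)=\widetilde V(f)-\widetilde V(\mathcal Hf)
\]
defines a positive definite matrix $P$. Take this $P$ and $Q=0$ in (\ref{V}). Since $Tf=f+Df/\tau$ and $\widetilde V\ge0$,
\begin{equation}\label{dV}
\tau\Delta V(f)\le\tau\Delta(\widetilde V+V_R)(f)-2\widetilde V(\mathcal Hf,\mathcal HDf).
\end{equation}

It suffices to test the LMI on polynomial states, where $E_\mu=E'$. The form $E'$ is positive semidefinite, and $E'(g)\le\av{(Dg)^T(R-I)Dg}$. With $\vartheta=1/(2C_0)$ it follows that
\begin{align*}
E'(f)&\le(1+\vartheta)E'(g)+(1+1/\vartheta)E'(f_c)\\
&\le\av{(Dg)^TR\,Dg}-\tfrac12\av{|Dg|^2}+C\varepsilon^2|\alpha|^2 .
\end{align*}
Combine this with (\ref{exact}), (\ref{Hf}) and (\ref{dV}), and apply Young's inequality to the mixed term $\varepsilon|\alpha|\,\|g\|_1$. The result is
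\[
\tau\Delta V(f)+E_\mu(f)\le-(\delta-C\varepsilon^2)|\alpha|^2-\big(\tfrac14-C\nu^{-1/4}\big)\|g\|_1^2 .
\]
Under the conditions of the claim, this is negative for $f\ne0$. Adding a small multiple of $I$ to $Q,R_2,\ldots,R_m$ preserves the strict inequality, and the claim follows.

\emph{Part III: the size of $\varepsilon$.} For $h\in\mathcal N$ we have $h(\tau)=0$, so (\ref{sbp}) gives $\ell(h)=\av{\psi^*h}$ with
\[
\psi(i)=K\bar z_0^{\,-i-1}F_d^Tu+2s_0\nabla\big[z_0^{i-\tau}W(i)a\big].
\]
Put $\zeta=z_0/|z_0|$ and $\sigma=\tau(1-\bar\zeta)$. Then $\sigma\to\jj\Omega$, $\nabla\zeta^i=\sigma\zeta^i$ and $\tau|\zeta-z_0|=\delta$. Replacing $z_0$ by $\zeta$ in the two powers, we get, uniformly for $0\le i<\tau$,
\begin{equation}\label{psi}
\psi(i)=2s_0\nabla\big[\zeta^{i-\tau}(W(i)a+c)\big]+O(\delta),\qquad
c=\frac{K\zeta^{\tau+1}}{2s_0\sigma}F_d^Tu .
\end{equation}
The vector $c$ is bounded and does not depend on the $R_k$. Any element of $\PP_{\nu-1}$ may be subtracted from $\psi$ without changing $\ell$ on $\mathcal N$.

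(a) Let $m=1$, so that $E'=0$. The first term in (\ref{psi}) is $2s_0\zeta^{i-\tau}\big(a+\sigma c+\sigma ai/\tau\big)$. Expand $\zeta^{i-\tau}$ by (\ref{gen}) with $\xi=\bar\sigma$, and truncate at degree $\nu-2$. By (\ref{tail}), condition (\ref{eps}) holds with $\varepsilon=C\delta+(C/\nu)^\nu$.

(b) The matrix $Y=(a^Tc)\bar aa^*-ca^*-\bar ac^T$ is bounded and complex symmetric, and $Ya=-c$. Take the $R_k$ from Theorem \ref{T:weight}. Since $W(i)a+c=(W(i)-Y)a$, the first condition in (\ref{eps}) holds with $\varepsilon=C\delta+(C/\nu)^{2\nu}$. For $\mu=4\nu$ the range of each $\Pi_k$ contains $\PP_{2\nu}$. By (\ref{gen}) with $\xi=-s_0$ and by (\ref{tail}), $Df_c$ is uniformly within $(C/\nu)^{2\nu}|\alpha|$ of an element of $\PP_{2\nu}$. As $\Pi_k$ gives the best approximation and $R(i)\le C_0I$, the second condition holds as well.

Since $\delta\to0$, the hypothesis on $\delta$ implies $\delta\ge C\varepsilon^2$ in both cases. $\Box$

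\section{Limits of the hierarchy and of the functional}

We now show that both exponents in Theorem \ref{T:up} are sharp. The proof constructs a state which the functional cannot distinguish from an undamped oscillation. The view of LKF conditions as robust stability tests, which underlies it, appears in \cite{ZKT}.

\begin{thm}\label{T:low}
For every nearly critical sequence there is a constant $C$ such that the following holds for each member and each $\nu$ with $C\le\nu\le\tau/C$.
\begin{itemize}
\item[(a)] If $\delta\le(C\nu)^{-2\nu}$, then $\LL(m,\nu,\nu)$ is infeasible for every $m\le\nu+1$.
\item[(b)] If $\delta\le(C\nu)^{-4\nu}$, then no functional (\ref{V}) satisfies (\ref{decr}), whatever the number $m$ and the symmetric matrices $P,Q,R_1,\ldots,R_m$.
\end{itemize}
\end{thm}

\textbf{Proof.} We extend real quadratic forms to Hermitian forms on complex states. This preserves both negative definiteness and (\ref{decr}).

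\emph{Part I: the test states.} Consider the map $\mathbf R^2\to\mathbf C$ given by
\[
\Theta(t_1,t_2)=\det\big(\tau(e^{\jj t_1/\tau}-1)I-F-e^{-\jj t_2}F_d\big).
\]
It converges locally uniformly, with all derivatives, to $\chi(\jj t_1,e^{-\jj t_2})$. By (A2), the differential of the limit at $(\Omega,\Omega)$ is invertible. At $t_1=t_2=\tau\arg z_0$ we have $|\Theta|\le C\delta$, because $\det M(s_0)=0$. The inverse function theorem gives a real zero $(t_1,t_2)$ within distance $C\delta$ of this point. Put
\[
z=e^{\jj t_1/\tau},\qquad s=\tau(z-1),\qquad \beta=e^{-\jj t_2},\qquad \gamma=\beta-z^{-\tau}.
\]
Then $t_1\to\Omega$, $s\to\jj\Omega$ and $|\gamma|\le C\delta$. Choose $\hat a\ne0$ with $(F+\beta F_d)\hat a=s\hat a$. On $\PP_\nu$ define
\[
L(q)=\sum_{l=0}^\nu(-s)^{-l}\nabla^lq(-1).
\]
Then $L(q)=q(-1)-L(\nabla q)/s$, and $|L(q)|\le C^\nu|q|_*$ by (\ref{star}).

Let $r$ be a scalar function on $\{0,\ldots,\tau-1\}$ such that
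\begin{equation}\label{mom}
\av{qr}=-\gamma L(q)\qquad(q\in\PP_\nu).
\end{equation}
Such functions exist because $\nu<\tau$. Define $y$ by $y(\tau)=0$ and $Dy(i)=r(i)$ for $0\le i<\tau$, and set $f(i)=(z^{i-\tau}+y(i))\hat a$. Taking $q=1$ gives $y(0)=\gamma$. Hence $f(\tau)=\hat a$, $f(0)=\beta\hat a$ and $Df(\tau)=s\hat a$. By (\ref{sbp}) and (\ref{mom}),
\[
s\av{(\nabla q)y}=s\gamma\big(L(q)-q(-1)\big)=-\gamma L(\nabla q)=\av{(\nabla q)Dy}.
\]
As $\nabla$ maps $\PP_\nu$ onto $\PP_{\nu-1}$, we conclude that $\widetilde x_\nu(Tf)=z\,\widetilde x_\nu(f)$. Since $|z|=|\beta|=1$, the terms with $P$ and $Q$ contribute nothing to $\Delta V(f)$. With $\rho(i)=sz^{i-\tau}$ and $\mu=\nu$, we obtain
\begin{align}
\tau\Delta V(f)&=\sum_{k=1}^m\hat a^*R_k\hat a\,\big(\|\rho\|_{(k)}^2-\|\rho+r\|_{(k)}^2\big),\label{testV}\\
\tau\Delta V(f)+E_\nu(f)&=\sum_{k=1}^m\hat a^*R_k\hat a\,\big(\|\rho\|_{(k)}^2-\|\Pi_k(\rho+r)\|_{(k)}^2\big).\label{testL}
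\end{align}
Here (\ref{testV}) holds for all $m$, and (\ref{testL}) for $m\le\nu+1$.

\emph{Part II: proof of (a).} Take any solution of (\ref{mom}). Fix $k$ and let $p=\Pi_k(\rho+r)$. Since $b_{k-1}\bar p\in\PP_\nu$,
\[
\|p\|_{(k)}^2=\av{b_{k-1}\bar p\,(\rho+r)}=\av{b_{k-1}\bar p\,\rho}-\gamma L(b_{k-1}\bar p).
\]
It follows that
\begin{equation}\label{gap}
\|\rho\|_{(k)}^2-\|p\|_{(k)}^2=\|p-\rho\|_{(k)}^2+2\re\big(\gamma L(b_{k-1}\bar p)\big).
\end{equation}
The last term is at most $C^\nu\delta|p|_*$ in modulus. For $0\le i<\tau/2$ we have $b_{k-1}(i)\ge2^{1-k}/(k-1)!$. Lemma \ref{L:sep} with $\lambda=t_1$ and $N=\nu-k+3$, together with the Cauchy-Schwarz inequality, gives
\[
\|p-\rho\|_{(k)}^2\ge\frac{(|p|_*+|s|)^2}{2^{k-1}(k-1)!\,(CN)^{2N}}\ge(C\nu)^{-2\nu}|p|_* .
\]
In the last step we used $k-1+2N\le2\nu+4$, so the constant is independent of $k$. Under the hypothesis of (a), expression (\ref{gap}) is therefore nonnegative for every $k$. Then (\ref{testL}) is nonnegative for all $R_k>0$, although $\widetilde\Phi_\nu(f)\ne0$.

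\emph{Part III: proof of (b).} We find a solution of (\ref{mom}) of the form $r=\rho\,(e^{\jj\eta}-1)$ with a real function $\eta$. Then $|\rho+r|=|\rho|$ pointwise, so (\ref{testV}) vanishes and (\ref{decr}) fails.

Since $2|\im(q(i)z^i)|=|q(i)-z^{-2i}\bar q(i)|$, Lemma \ref{L:sep} with $\lambda=-2t_1$ and $N=2\nu+2$ gives
\[
|q|_*\le B\av{|\im(qz^i)|}\quad(q\in\PP_\nu),\qquad B=(C\nu)^{2\nu}.
\]
Let $\Lambda$ be a complex linear functional on $(\PP_\nu,|\cdot|_*)$. Apply the Hahn-Banach theorem to the real functional $\im(qz^i)\mapsto\im\Lambda(q)$. It provides a real $\eta$ with $\max|\eta|\le B\|\Lambda\|$ and $\im\av{qz^i\eta}=\im\Lambda(q)$ for all $q$. Replacing $q$ by $\jj q$, we see that $\av{qz^i\eta}=\Lambda(q)$. Make such a choice for each of the $2\nu+2$ functionals $q\mapsto q_l$ and $q\mapsto\jj q_l$, and extend it real-linearly. This gives a continuous map $\mathcal S$ with
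\[
\av{qz^i\,\mathcal S\Lambda}=\Lambda(q),\qquad \max|\mathcal S\Lambda|\le(2\nu+2)B\|\Lambda\| .
\]
For $r=\rho\,(e^{\jj\eta}-1)$, condition (\ref{mom}) is equivalent to $\av{qz^i\eta}=\Lambda_\eta(q)$, where
\[
\Lambda_\eta(q)=\frac{\jj\gamma z^\tau}{s}L(q)+\jj\av{qz^i\big(e^{\jj\eta}-1-\jj\eta\big)}.
\]
By (\ref{star}), $\max|\mathcal S\Lambda_\eta|\le B_1(\delta+\max\eta^2)$ with $B_1=(C\nu)^{2\nu}$. If $\delta\le1/(4B_1^2)$, the continuous map $\eta\mapsto\mathcal S\Lambda_\eta$ sends the cube $\max|\eta|\le1/(2B_1)$ into itself. Brouwer's theorem gives a fixed point, which is the required $\eta$. $\Box$

\medskip
For a given system, let $\nu_{\rm tab}$ be the least $\nu$ for which some $\LL(m,\nu,\nu)$ is feasible. Let $\nu_{\rm new}$ be the least $\nu\ge2$ for which $\LL(2\nu-2,\nu,4\nu)$ is feasible. Let $\nu_{\rm fun}$ be the least $\nu$ for which some functional (\ref{V}), with any $m$ and any symmetric matrices, satisfies (\ref{decr}).

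\begin{cor}\label{C:main}
Along a nearly critical sequence with $\delta\ge e^{-\tau}$,
\[
\nu_{\rm tab}\sim\frac\kappa2,\qquad \nu_{\rm new}\sim\nu_{\rm fun}\sim\frac\kappa4,\qquad\mbox{where}\quad \kappa=\frac{\ln(1/\delta)}{\ln\ln(1/\delta)} .
\]
The first relation remains true if only $m=1$ is allowed.
\end{cor}

\textbf{Proof.} We have $\kappa\to\infty$ and $\kappa/\tau\to0$. For fixed $\theta>0$, the degree $\nu=\lfloor\theta\kappa\rfloor$ eventually satisfies $C\le\nu\le\tau/C$, and $\nu\ln(C^{\pm1}\nu)=(\theta+o(1))\ln(1/\delta)$. Theorem \ref{T:up} with $\theta>1/2$ and $\theta>1/4$ gives the upper bounds for $\nu_{\rm tab}$ and $\nu_{\rm new}$. Theorem \ref{T:low} excludes this $\nu$ for the table if $\theta<1/2$, and for the functional if $\theta<1/4$. Smaller degrees are then excluded too: for the table by its monotonicity in $\nu$ \cite[Theorem 4]{GKNT}, and for the functional by padding $P$ with zeros. Finally, $\nu_{\rm fun}\le\nu_{\rm new}$. $\Box$

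\medskip
\textbf{Remark 3.} By (\ref{nodv}), the first feasible LMI of the new family has asymptotically a quarter of the decision variables of the first feasible entry of the table. Its order is asymptotically twice as large. We make no claim about running time.

\section{Numerical example}

\subsection{A benchmark with one moment}

Example 1 of \cite{GKNT} is system (\ref{sys}) with
\[
A=\begin{bmatrix}0.8&0\\0&0.91\end{bmatrix},\qquad
A_d=\begin{bmatrix}-0.1&0\\-0.1&-0.1\end{bmatrix}.
\]
Its exact delay bound is $58$. According to \cite{GKNT}, both entries of the table with $\nu=1$ give $57$, and $58$ is reached at $\nu=2$ with $27$ decision variables. We reach $58$ with $\nu=1$ and $m=3$, that is, with $22$ variables. Unlike in Theorem \ref{T:up}, we require only $R(i)>0$, and $R_2$ is not positive definite. The functional is still positive definite.

Let $\tau=58$, and consider first the scalar system $x(t+1)=0.91x(t)-0.1x(t-\tau)$. Write $x=f(58)$, $y=f(0)$, $\phi=\sum_{i=0}^{57}f(i)$ and $\rho_i=f(i+1)-f(i)$. Put $t_i=(2i-57)/59$ and $w_i=1+t_i^2$, and take
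\[
V=\begin{bmatrix}x\\ \phi\end{bmatrix}^T\begin{bmatrix}16110&-61\\-61&0.3\end{bmatrix}\begin{bmatrix}x\\ \phi\end{bmatrix}
+1594\sum_{i=0}^{57}f(i)^2+1000\sum_{i=0}^{57}w_i\sum_{l=i}^{57}\rho_l^2 .
\]
Here $\sum w_i<76.7$. By the error bound of the midpoint rule, $\sum1/w_i$ is within $0.0056$ of $59\arctan(58/59)=45.8342\ldots$. Hence $\sum1/w_i<45.84$ and $\sum t_i^2/w_i=58-\sum1/w_i<12.172$. The vectors $(w_i^{-1/2})$ and $(t_iw_i^{-1/2})$ are orthogonal, while $\sum\rho_i=x-y$ and $59\sum t_i\rho_i=57x+59y-2\phi$. Bessel's inequality gives
\[
1000\sum_{i=0}^{57}w_i\rho_i^2\ge21.8\,(x-y)^2+0.0236\,(57x+59y-2\phi)^2 .
\]
The next values of $x$ and $\phi$ are $0.91x-0.1y$ and $\phi+x-y$. Therefore $\Delta V$ is bounded above by the quadratic form in $(x,y,\phi)$ with the matrix
\[
\begin{bmatrix}
-763.2354&-771.9668&8.4804\\
-771.9668&-781.7516&8.5848\\
8.4804&8.5848&-0.0944
\end{bmatrix}.
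\]
The Schur complement of the last diagonal entry is, to three decimals,
\[
\begin{bmatrix}-1.401&-0.753\\-0.753&-1.044\end{bmatrix},
\]
so the matrix is negative definite. If $x=y=\phi=0$, then $\Delta V=-1000\sum w_i\rho_i^2$. Thus $\Delta V$ is negative definite on all states.

For the first component of the benchmark, the functional $x^2+0.1\sum_{i=0}^{57}f(i)^2$ has the difference $-0.26x^2-0.16xy-0.09y^2$, which is negative definite in $(x,y)$. Adding a small double summation term, and then a still smaller multiple of $\phi^2$, makes the difference negative definite on all states. The benchmark is triangular. Hence a large multiple of this functional, added to $V$ evaluated on the second component, proves stability at $\tau=58$.

\subsection{Discussion}

Theorem \ref{T:low}(a) agrees with the experiments of \cite{GKNT}: inside the table, raising $m$ does not change the exponent. By Remark 2, sharpening the inequality at $m=1$ does not change it either. The gain appears when both are done together. The higher summation terms then shape the weight $W$ to the critical oscillation, and the sharper estimation preserves this effect.

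Theorem \ref{T:low}(b) concerns the exact difference of the functional. It therefore covers every summation inequality, zero equality, slack matrix or relaxed positivity condition used to establish (\ref{decr}) for (\ref{V}). It does not cover functionals with terms of other types. The constants depend on the sequence of systems, and we have not treated several critical pairs or degrees above $\tau/C$.

\section{Conclusion}

For nearly critical sequences with $\delta\ge e^{-\tau}$, we determined to leading order the degree needed by the LMI table of \cite{GKNT} and the degree needed by its functional. The second is half of the first. It is attained with positive definite matrices and with the summation inequalities of \cite{GKNT} themselves, once their degree is allowed to exceed that of the functional. No other treatment of the same functional can improve the factor two.

\end{document}
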